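\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Var}{Var}
\newcommand{\Ker}{\mathcal{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{Nonparametric change point localization under mixing conditions:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Madrid Padilla, Xu, Wang, Madrid Padilla and Yu, the consistency of seeded binary segmentation for changes in the H\"older density of an $\alpha$-mixing multivariate time series. The algorithm, the signal-to-noise condition and the localization rate are unchanged, and several assumptions are dropped. An algebraic inequality, obtained by comparing the CUSUM maximizer with two other split points, replaces the usual study of population CUSUM curves with several change points. Plancherel's identity replaces uniform concentration of kernel estimators. We also derive the limiting distributions of the refined estimators. The statement for non-vanishing jumps needs a correction. The statement for vanishing jumps holds, but its limit is degenerate.
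\end{abstract}

\section{Introduction}

We consider the problem of locating abrupt changes in the density of a multivariate time series. The observations $X_1,\dots,X_T\in\R^p$ have densities $f_1,\dots,f_T$, and their $\alpha$-mixing coefficients satisfy
\begin{equation}\label{mix}
\alpha_k\le e^{-2ck},\qquad k\ge1,
\end{equation}
for some $c>0$. There are unknown integers $0=\eta_0<\eta_1<\dots<\eta_K<\eta_{K+1}=T$ such that
\begin{equation}\label{model}
f_t\ne f_{t+1}\quad\text{exactly when}\quad t\in\{\eta_1,\dots,\eta_K\}.
\end{equation}

For this model \citet{source}, henceforth MXWMY, proposed multivariate nonparametric seeded binary segmentation (MNSBS), building on \citet{fryzlewicz}, \citet{wang}, \citet{padilla21} and \citet{kovacs}. Their main theorem says that MNSBS recovers $K$ and locates a change of $L_2$-size $\kappa_k$ with error $O(\kappa_k^{-2}T^{p/(2r+p)}\log T)$, where $r$ is the smoothness of the densities.

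Three things make the existing proof long. Firstly, the noise is controlled in the supremum norm, although the algorithm only computes $L_2$-norms. Secondly, the interval selected by the algorithm can contain several change points, so the shape of the population CUSUM curve and its decay near a peak have to be worked out, following \citet{venkatraman}. Lastly, this gives only a coarse location, which a separate least squares argument must sharpen. We show that none of the three is needed.

Section~\ref{sec:model} gives the model and the ideas of the proof, and Section~\ref{sec:est} recalls the estimators. Section~\ref{sec:theory} states the theorems and compares the argument with earlier ones. Section~\ref{sec:concl} concludes. Complete proofs are in the appendices.

\subsection{Notation}

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(\R^p)$, and $[Z]_q=(\E|Z|^q)^{1/q}$ for a scalar random variable $Z$. For a function $G$ on $\R^p$, put $G_h(x)=h^{-p}G(x/h)$ and $\check G(x)=G(-x)$. The H\"older class $\mathcal H^r(L)$ consists of the functions $f$ on $\R^p$ with $|f(x)-f_y(x)|\le L|x-y|^r$ for all $x,y$, where $f_y$ is the Taylor polynomial at $y$ of the largest degree less than $r$. The coefficient $\alpha_k$ is the supremum of $|\Prob(A\cap B)-\Prob(A)\Prob(B)|$ over $t$, $A\in\sigma(X_s:s\le t)$ and $B\in\sigma(X_s:s\ge t+k)$.

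Time intervals are intervals of integers, and $\bar Y_I$ is the average of a sequence $(Y_t)$ over $I$. The centered empirical measure $N_I$ is defined by
\[
\int\varphi\,dN_I=\sum_{t\in I}\{\varphi(X_t)-\E\varphi(X_t)\},
\qquad\text{so that}\qquad
G*N_I=\sum_{t\in I}\{G(\cdot-X_t)-G*f_t\}.
\]
The law of the data may depend on $T$. Constants do not, and $C$ may change from line to line.

\section{Model setup}\label{sec:model}

\begin{assumption}\label{as:model}
The data satisfy \eqref{mix} and \eqref{model}, together with the following.

\noindent{\bf a.} Each $f_t$ belongs to $\mathcal H^r(L)$ and vanishes outside a set $\mathcal X$ whose Lebesgue measure $|\mathcal X|$ is bounded.

\noindent{\bf b.} The spacing $\Delta=\min_{1\le k\le K+1}(\eta_k-\eta_{k-1})$ is at least $c_\Delta T$, for a constant $c_\Delta>0$.
\end{assumption}

In particular $K\le1/c_\Delta$. The jumps and their sizes are
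\[
\delta_k=f_{\eta_k+1}-f_{\eta_k},\qquad \kappa_k=\|\delta_k\|,\qquad \kappa=\min_k\kappa_k .
\]
The $\kappa_k$ may tend to zero, and at different rates. Assumption~\ref{as:model} is Assumption~1 of MXWMY without its condition on joint densities. As in their proofs, $\eta_k$ is the last index before a change. Using the first index after it shifts $\eta_k$ by one, which affects none of the rates below.

\subsection{Summary of the results}

\begin{itemize}
\item Theorem~\ref{thm:main} is the main theorem (Theorem~1) of MXWMY at full strength. Its proof consists of Appendix~\ref{app:main} and the three short Lemmas~\ref{lem:moment}, \ref{lem:bias} and~\ref{lem:three}. Beyond textbook facts it uses only a scalar Bernstein inequality of \citet{mpr}, whose work the original proof also uses.

\item The key is Lemma~\ref{lem:three}. If the CUSUM norm of any Hilbert space valued sequence on an interval of length $n$ attains its maximum $a$ at $b$, then for split points $t_1<b<t_2$,
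\[
\|\bar Y_{(t_1,b]}-\bar Y_{(b,t_2]}\|\ge a\,(t_2-t_1)\,n^{-3/2}.
\]
If the mean is constant on $(t_1,t_2]$, the left side is pure noise. So the two windows cannot both be long, and $b$ is close to a change point. This gives the final rate in one step, however many changes the interval contains.

\item By Plancherel's identity, the squared $L_2$-norm of the noise is an average of squares of sums of bounded scalar variables (Lemma~\ref{lem:moment}). Theorem~\ref{thm:main} therefore needs no discretization, no joint densities, and no support or entropy condition on the kernel.

\item Theorem~\ref{thm:limit} treats the refined estimators with the same tools. It is not used for Theorem~\ref{thm:main}.
\end{itemize}

\section{The seeded estimators and their refinement}\label{sec:est}

The estimators in this section are those of MXWMY. For a kernel $\Ker$ and a bandwidth $h$, let $F_{t,h}=\Ker_h(\cdot-X_t)$.

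\begin{definition}[CUSUM statistics]
For a sequence $(Y_t)$ in a real Hilbert space and integers $u<t<v$, let
\[
\widetilde Y_t^{(u,v]}=w_t\big(\bar Y_{(u,t]}-\bar Y_{(t,v]}\big),
\qquad w_t=\sqrt{\frac{(t-u)(v-t)}{v-u}}.
\]
\end{definition}
We omit the superscript when the interval is clear. Note that
\begin{equation}\label{weight}
w_t^2\le\min\{t-u,\,v-t\}\le2w_t^2 .
\end{equation}

\begin{definition}[Seeded intervals]
Given a constant $C_{\mathfrak K}>0$, the collection $\mathcal J$ consists of the intervals
\[
\big(\lfloor(i-1)T2^{-j}\rfloor,\ \lceil(i+1)T2^{-j}\rceil\big],
\qquad 1\le i\le2^j-1,\quad 1\le j\le\lceil C_{\mathfrak K}\log T\rceil .
\]
\end{definition}

Let $\rho=h^{-p}\log T$. Call $t$ \emph{admissible} for $(u,v]$ if $v-u>2\rho$ and $u+\rho\le t\le v-\rho$.

\begin{algo}[MNSBS with bandwidth $h$ and threshold $\tau$]\label{alg}
Put $Y_t=F_{t,h}$ and start with $(s,e]=(0,T]$.
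\begin{enumerate}
\item Maximize $\|\widetilde Y_t^{(u,v]}\|$ over all $(u,v]\in\mathcal J$ contained in $(s,e]$ and all admissible $t$. Let $a$ be the maximum, with $a=-1$ if there is no candidate, and let $b$ be any maximizing $t$.
\item If $a\le\tau$, stop. Otherwise record $b$ and repeat on $(s,b]$ and on $(b+1,e]$.
\end{enumerate}
The output is the set of recorded points $\widehat\eta_1<\dots<\widehat\eta_{\widehat K}$.
\end{algo}

For the refinement, set $\widehat\eta_0=0$ and $\widehat\eta_{\widehat K+1}=T$. Let $s_k=(9\widehat\eta_{k-1}+\widehat\eta_k)/10$ and $e_k=(9\widehat\eta_{k+1}+\widehat\eta_k)/10$, rounded to integers. With $\widetilde h\asymp h$, let $\widehat\kappa_k$ be the $L_2$-distance between the averages of $F_{t,\widetilde h}$ over $(\widehat\eta_{k-1},\widehat\eta_k]$ and $(\widehat\eta_k,\widehat\eta_{k+1}]$. For a constant $c_0>0$ put $h_1=c_0\widehat\kappa_k^{1/r}$, and define
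\begin{equation}\label{refined}
\widetilde\eta_k\in\argmin_{s_k<i<e_k}\widehat Q_k(i),\qquad
\widehat Q_k(i)=\sum_{t=s_k+1}^{i}\|F_{t,h_1}-\widehat\mu_-\|^2+\sum_{t=i+1}^{e_k}\|F_{t,h_1}-\widehat\mu_+\|^2 .
\end{equation}
Here $\widehat\mu_-$ and $\widehat\mu_+$ are the averages of $F_{t,h_1}$ over $(s_k,\eta_k^\circ]$ and $(\eta_k^\circ,e_k]$. The formula in MXWMY has $\eta_k^\circ=\eta_k$, and its computable version has $\eta_k^\circ=\widehat\eta_k$. We allow either.

\section{Consistency and limiting distributions}\label{sec:theory}

\begin{assumption}[Kernel]\label{as:kernel}
\leavevmode

\noindent{\bf a.} The kernel $\Ker$ is bounded and integrable, and $\|\Ker_h*f-f\|_{L_\infty}\le\widetilde Ch^r$ for all $f\in\mathcal H^r(L)$ and $h>0$.

\noindent{\bf b.} The kernel has compact support. There are $A,\nu>0$ such that, for every probability measure $Q$ and $0<z<\|\Ker\|_{L_\infty}$, the class $\{\Ker((x-\cdot)/h):x\in\R^p,\ h>0\}$ is covered by at most $(A/z)^\nu$ balls of radius $z$ in $L_2(Q)$.
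\end{assumption}

Both parts are contained in Assumption~2 of MXWMY. Part {\bf b} serves only to handle the random bandwidth in \eqref{refined}.

\subsection{Consistency of the preliminary estimators}

\begin{assumption}[Signal-to-noise ratio]\label{as:snr}
For some sequence $\gamma_T\to\infty$,
\[
\kappa^2\Delta>\gamma_T\,T^{\frac p{2r+p}}\log T .
\]
\end{assumption}

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:model}, \ref{as:kernel}{\bf a} and \ref{as:snr} hold. Run Algorithm~\ref{alg} with
\[
h=c_hT^{-\frac1{2r+p}},\qquad \tau=c_\tau T^{\frac p{4r+2p}}\log^{1/2}T,
\]
where $c_h>0$ is any constant and $c_\tau$ is any sufficiently large constant. There is a constant $C_\epsilon$ such that, for all sufficiently large $T$,
\[
\Prob\Big\{\widehat K=K\ \text{ and }\ |\widehat\eta_k-\eta_k|\le C_\epsilon\kappa_k^{-2}T^{\frac p{2r+p}}\log T\ \text{ for all }k\Big\}\ge1-T^{-2}.
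\]
\end{theorem}

The probability is thus at least $1-C/T$ for every $T$, which is the form stated by MXWMY. Their proof also takes $c_\tau$ and $T$ large.

\subsection{Limiting distributions of the refined estimators}

Fix $k$. Let $h_2=c_0\kappa_k^{1/r}$ and $\xi_t=\langle F_{t,h_2}-\Ker_{h_2}*f_t,\ \Ker_{h_2}*\delta_k\rangle$. Define the two-sided random walk
\[
P_k(j)=|j|\,\|\Ker_{h_2}*\delta_k\|^2+
\begin{cases}
2\sum_{t=\eta_k+1}^{\eta_k+j}\xi_t,& j\ge0,\\[2pt]
-2\sum_{t=\eta_k+j+1}^{\eta_k}\xi_t,& j<0,
\end{cases}
\]
and the long-run variance
\begin{equation}\label{lrv}
\widetilde\sigma_\infty^2(k)=\lim_{T\to\infty}\frac{\kappa_k^{p/r-2}}{T}\Var\Big(\sum_{t=1}^T\xi_t\Big).
\end{equation}

\begin{theorem}\label{thm:limit}
In the setting of Theorem~\ref{thm:main}, suppose also that Assumption~\ref{as:kernel}{\bf b} holds and that $c_0$ is sufficiently small.

\noindent{\bf a.} (Non-vanishing regime) Let $\kappa_k\to\varrho_k>0$. Then $\widetilde\eta_k-\eta_k=O_p(1)$. If the finite-dimensional distributions of $P_k$ converge to those of a process $P_k^\infty$ that almost surely has a unique minimizer on $\mathbb Z$, then
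\[
\widetilde\eta_k-\eta_k\xrightarrow{\ \mathcal D\ }\argmin_{j\in\mathbb Z}P_k^\infty(j).
\]

\noindent{\bf b.} (Vanishing regime) Let $\kappa_k\to0$. Then the limit \eqref{lrv} exists and equals zero, and $\widetilde\eta_k-\eta_k=o_p(\kappa_k^{-2-p/r})$. In particular, with $B$ a two-sided Brownian motion,
\[
\kappa_k^{2+p/r}(\widetilde\eta_k-\eta_k)\xrightarrow{\ \mathcal D\ }\argmin_x\{\widetilde\sigma_\infty(k)B(x)+|x|\}=0 .
\]
\end{theorem}

This gives parts a.1, b.1 and b.2 of Theorem~2 of MXWMY, without the stronger signal-to-noise condition (their Assumption~4) used in their proof. Part a.2 is proved in a corrected form, not as printed. The printed version multiplies $\widetilde\eta_k-\eta_k$ by $\kappa_k^{2+p/r}$ although the limit is integer valued, and its drift has $j$ in place of $|j|$. It also leaves implicit the convergence and uniqueness hypotheses of the argmin theorem it invokes. The convergence is automatic when the law of the observations around $\eta_k$ does not vary with $T$.

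\subsection{Discussion}

{\bf Tuning parameters.} The proofs give explicit requirements. The threshold must satisfy \eqref{tuning} below, and $C_\epsilon$ does not depend on $c_\tau$. The constant $c_0$, left unspecified by MXWMY, must keep smoothing from erasing the jump. It suffices that $C_Bc_0^r\le1/2$, with $C_B$ from Lemma~\ref{lem:bias}.

\medskip\noindent
{\bf Related work.} MXWMY prove Theorem~\ref{thm:main} through two concentration propositions and seven deterministic lemmas. The hardest of these adapt Lemmas~2.2 and~2.6 of \citet{venkatraman} and the projection argument of \citet{fryzlewicz} and \citet{wang}. The closest related theorems are those of \citet{padilla21} for independent vectors and \citet{padilla22} for functional data. Selecting the narrowest significant interval \citep{baranowski,kovacs} avoids intervals with several changes, but that is a different algorithm.

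That the population CUSUM peaks at a change point goes back to \citet{venkatraman}; see \citet{rice} for functional data. Lemma~\ref{lem:three} rests on the same kind of convexity. What differs is that we apply it directly to the observed CUSUM, so that the population curve near its peak is never examined. We do not know of an earlier proof along these lines.

The other ingredients are borrowed. The induction over detected and undetected change points follows \citet{fryzlewicz} and \citet{wang}, and the choice of an isolating seeded interval follows \citet{kovacs}. Writing kernel distances through characteristic functions is standard \citep[e.g.][]{sriperumbudur}. Lemma~\ref{lem:max} uses the classical dyadic and chaining arguments \citep{moricz,vdvw}. The proof of Theorem~\ref{thm:limit} follows the usual scheme of tightness and an argmin argument, as in MXWMY.

\section{Conclusion}\label{sec:concl}

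The consistency of MNSBS follows from a bound on the noise in interval averages and a three-point inequality for the CUSUM. The deterministic part of the argument holds in any Hilbert space. For vanishing jumps, Theorem~\ref{thm:limit}{\bf b} shows that a non-degenerate limit requires a different normalization, which we do not pursue. We also do not revisit the long-run variance estimator of MXWMY.

\appendix
\section*{Appendices}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Throughout, $T$ is sufficiently large. Put $Y_t=F_{t,h}$ and $\mu_t=\E Y_t=\Ker_h*f_t$. Assumption~\ref{as:snr} gives $h^r=o(\kappa)$. By Lemma~\ref{lem:bias}, the jump of $(\mu_t)$ at $\eta_k$ therefore has norm between $\kappa_k/2$ and $2\kappa_k$.

\medskip\noindent{\bf Step 1: The good event.}
Apply Lemma~\ref{lem:moment} with $G=\Ker_h$ and $q=4\log T$ to an interval $I$ with $|I|\ge\rho$. Since $\rho\ge4\log^5T$ and $\|\Ker_h\|=h^{-p/2}\|\Ker\|$, it gives $[\,\|\Ker_h*N_I\|\,]_q\le C\sqrt{\rho|I|}$. By Markov's inequality, $\|\Ker_h*N_I\|$ exceeds $\mathrm e$ times this bound with probability at most $\mathrm e^{-q}=T^{-4}$. Hence, with probability at least $1-T^{-2}$,
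\begin{equation}\label{event}
\|\bar Y_I-\bar\mu_I\|\le\lambda/\sqrt{|I|}\quad\text{whenever }|I|\ge\rho,\qquad\text{where }\lambda=C_\lambda\sqrt\rho .
\end{equation}
The $\kappa_k$ are bounded by Lemma~\ref{lem:bias}, so we may take the constant $C_\lambda\ge\max_k\kappa_k$. From now on we assume \eqref{event} and argue deterministically. By \eqref{weight}, $\|\widetilde Y_t-\widetilde\mu_t\|\le2\lambda$ at every admissible $t$.

Put $C_0=10^9c_\Delta^{-7}$ and $\epsilon_k=C_0\lambda^2/\kappa_k^2$, which is the claimed localization error. Let $c_\tau$ be large enough that
\begin{equation}\label{tuning}
\tau\ge(2+4\sqrt{C_0})\lambda .
\end{equation}
By the choice of $C_\lambda$ and Assumption~\ref{as:snr},
\begin{equation}\label{orders}
\rho\le\epsilon_k=o(T),\qquad \lambda+\tau=o(\kappa\sqrt\Delta).
\end{equation}

\noindent{\bf Step 2: The induction.}
A change point $\eta_k\in(s,e)$ is \emph{old} in $(s,e]$ if its distance to $\{s,e\}$ is at most $\epsilon_k$, and \emph{new} if that distance is at least $\Delta/2$. Call $(s,e]$ \emph{good} if every change point in $(s,e)$ is old or new. It suffices to prove the following claim.

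\begin{quote}
On a good segment with no new change point, the algorithm stops. On a good segment with a new change point, it records a point $b$ with $|b-\eta_k|\le\epsilon_k$ for some new $\eta_k$.
\end{quote}

Indeed, all change points are new in $(0,T]$. After a split as in the claim, $\eta_k$ is old or absent in each child segment. Every other change point is at least $\Delta-\epsilon_k-1\ge\Delta/2$ from $b$ and $b+1$, so it keeps its status. Both children are therefore good, and the algorithm records exactly one point for each $\eta_k$. Since $\epsilon_k<\Delta/2$, these points are in the same order as the $\eta_k$.

Fix a good segment $(s,e]$. Let $\kappa_*$ be the largest $\kappa_k$ among its new change points, or zero if there are none.

\medskip\noindent{\bf Step 3: The size of the CUSUM.}
Let $(u,v]\subseteq(s,e]$ and $\eta\in(u,v)$. For $t\le\eta$, the CUSUM of the unit step $i\mapsto\mathbf 1\{i>\eta\}$ has modulus
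\[
w_t\,\frac{v-\eta}{v-t}=(v-\eta)\sqrt{\frac{t-u}{(v-u)(v-t)}}\le\min\{w_t,w_\eta\},
\]
with equality at $t=\eta$. By symmetry the same bound holds for $t\ge\eta$. On $(u,v]$ the sequence $(\mu_t)$ is a constant plus one step for each $\eta_k\in(u,v)$. At most two of these are old, and each old one has $\kappa_kw_{\eta_k}\le\kappa_k\sqrt{\epsilon_k}=\sqrt{C_0}\lambda$. So, for admissible $t$,
\begin{equation}\label{upper}
\|\widetilde Y_t^{(u,v]}\|\le2\lambda+4\sqrt{C_0}\lambda+2K\kappa_*w_t\le\tau+2K\kappa_*w_t .
\end{equation}
If $\kappa_*=0$, the algorithm stops, as claimed.

Otherwise take a new change point $\eta$ of size $\kappa_*$. Choose $j$ with $\Delta/8<T2^{-j}\le\Delta/4$, so that $j=O(1)$, and let $iT2^{-j}$ be a multiple of $T2^{-j}$ nearest to $\eta$. The seeded interval indexed by $(i,j)$ contains $\eta$, and both of its endpoints are at distance between $\Delta/16$ and $\Delta/2$ from $\eta$. Hence it lies in $(s,e]$ and contains no other change point, and $\eta$ is admissible with $w_\eta^2\ge\Delta/32$. By \eqref{orders}, the maximum $a$ found by the algorithm satisfies
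\begin{equation}\label{lower}
a\ge\frac{\kappa_*}2\sqrt{\frac\Delta{32}}-2\lambda\ge\tau+\frac{\kappa_*\sqrt\Delta}{12}.
\end{equation}
So a point $b$ is recorded, from some seeded interval $(u,v]$. Comparing \eqref{upper} with \eqref{lower} gives $w_b\ge\sqrt\Delta/(24K)$. Thus
\begin{equation}\label{interior}
\min\{b-u,\,v-b\}\ge2D,\qquad\text{where}\quad D=\Big\lfloor\frac{\Delta}{1152K^2}\Big\rfloor\ge\frac{c_\Delta^3T}{1200}>\max_k\epsilon_k\ge\rho .
\end{equation}

\noindent{\bf Step 4: Localization.}
Let $\eta_k$ be a change point nearest to $b$, and let $d=\min\{|b-\eta_k|,D\}$. We show that
\begin{equation}\label{loc}
d\le C_0\lambda^2/\kappa_*^2 .
\end{equation}
If $d<\rho$, this follows from \eqref{orders}, so let $d\ge\rho$. Take $(t_1,t_2]=(b-d,b+D]$ if $\eta_k<b$, and $(t_1,t_2]=(b-D,b+d]$ otherwise. All other change points are at least $\Delta/2\ge D$ from $b$, so $\mu_t$ is constant on $(t_1,t_2]$. By \eqref{interior}, $t_1$ and $t_2$ are admissible for $(u,v]$. Now \eqref{lower}, Lemma~\ref{lem:three} and \eqref{event} give
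\[
\frac{\kappa_*\sqrt\Delta}{12}\cdot\frac{D}{T^{3/2}}
\le\|\bar Y_{(t_1,b]}-\bar Y_{(b,t_2]}\|
\le\frac\lambda{\sqrt d}+\frac\lambda{\sqrt D}\le\frac{2\lambda}{\sqrt d}.
\]
Hence $d\le576\,T^3\lambda^2/(\Delta D^2\kappa_*^2)$, which implies \eqref{loc} because $576\cdot1200^2<10^9$.

By \eqref{interior} and \eqref{loc} we have $d<D$, so $d=|b-\eta_k|$. Then $\eta_k$ lies in $(u,v)$, more than $D>\epsilon_k$ from both ends. It is not old, so it is new, and $\kappa_k\le\kappa_*$. Therefore \eqref{loc} gives $|b-\eta_k|\le\epsilon_k$, which proves the claim.
\end{proof}

\section{Proof of Theorem~\ref{thm:limit}}

\begin{proof}
Write $\eta=\eta_k$, $\delta=\delta_k$ and $m=\kappa_k^{-2-p/r}$. Then $h_2^{-p/2}=c_0^{-p/2}\kappa_k\sqrt m$, and Assumption~\ref{as:snr} gives $m=o(T)$. For $-\eta\le j\le T-\eta$, put $N_j=N_{(\eta,\eta+j]}$ if $j\ge0$ and $N_j=-N_{(\eta+j,\eta]}$ if $j<0$. Let
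\begin{equation}\label{MJ}
M_J(G)=\max_j\frac{\|G*N_j\|}{|j|\vee J},\qquad J>0 .
\end{equation}
We work on the event of Theorem~\ref{thm:main}, keeping $\lambda$ and $\epsilon_i$ from its proof. We use $\|\Ker_h*G\|\le\|\Ker\|_{L_1}\|G\|$ without comment.

\medskip\noindent{\bf Step 1: The estimated parameters.}
The four intervals that define $\widehat\kappa_k$ and $\widehat\mu_\pm$ have length at least $\Delta/2$. Every $N_I$ is a difference of two $N_j$. Hence, for any bandwidth $h'$, the average of $F_{t,h'}$ over such an interval $I$ is within $CM_T(\Ker_{h'})$ of $\Ker_{h'}*\bar f_I$. Also, $\bar f_I$ differs from $f_\eta$ (for the left intervals) or $f_{\eta+1}$ (for the right ones) in norm by at most
\[
\frac2\Delta\sum_{i=1}^K\epsilon_i\kappa_i\le\frac{C\lambda^2}{\kappa T}=o(\kappa).
\]
Lemma~\ref{lem:max}{\bf b} gives $M_T(\Ker_{\widetilde h})=O_p(h^{-p/2}T^{-1/2})=o_p(\kappa)$. With Lemma~\ref{lem:bias}, this shows that $\widehat\kappa_k/\kappa_k\to1$, and so $h_1/h_2\to1$, in probability. Lemma~\ref{lem:max}{\bf c} then gives
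\begin{equation}\label{Mh1}
M_m(\Ker_{h_1})=O_p(\kappa_k),\qquad M_T(\Ker_{h_1})=O_p\big(\kappa_k\sqrt{m/T}\big)=o_p(\kappa_k).
\end{equation}
Consequently $\|\widehat\mu_\pm-\mu_\pm\|=o_p(\kappa_k)$, where $\mu_-=\Ker_{h_1}*f_\eta$ and $\mu_+=\Ker_{h_1}*f_{\eta+1}$.

\medskip\noindent{\bf Step 2: Approximating the criterion.}
We show that, uniformly over $j$ with $s_k<\eta+j<e_k$,
\begin{equation}\label{approx}
\widehat Q_k(\eta+j)-\widehat Q_k(\eta)=P_k(j)+o_p(\kappa_k^2)\,(|j|\vee m).
\end{equation}
Expanding the squares, with $\pm$ the sign of $j$, the left side equals
\[
2\langle\Ker_{h_1}*N_j,\ \widehat\mu_+-\widehat\mu_-\rangle+j\,\langle2\mu_\pm-\widehat\mu_--\widehat\mu_+,\ \widehat\mu_+-\widehat\mu_-\rangle .
\]
Replacing $\widehat\mu_-,\widehat\mu_+$ by $\mu_-,\mu_+$ costs $o_p(\kappa_k)(\|\Ker_{h_1}*N_j\|+\kappa_k|j|)$. By \eqref{Mh1}, this is within the error allowed in \eqref{approx}. With $W=\check\Ker*\Ker\in L_1\cap L_2$, Fubini's theorem shows that what remains is
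\[
2\langle\Ker_{h_1}*N_j,\Ker_{h_1}*\delta\rangle+|j|\,\|\Ker_{h_1}*\delta\|^2
=2\langle\check\delta*N_j,W_{h_1}\rangle+|j|\,\langle\delta,W_{h_1}*\delta\rangle .
\]
The same expression with $h_2$ in place of $h_1$ is $P_k(j)$. The two differ by at most
\[
(|j|\vee m)\Big\{2M_m(\check\delta)\,h_2^{-p/2}\|W_{h_1/h_2}-W\|+\kappa_k^2\|W_{h_1/h_2}-W\|_{L_1}\Big\}.
\]
Lemma~\ref{lem:max}{\bf b} gives $M_m(\check\delta)h_2^{-p/2}=O_p(\kappa_k^2)$. Dilation is continuous in $L_1$ and $L_2$, so both norms are $o_p(1)$. This proves \eqref{approx}.

\medskip\noindent{\bf Step 3: Tightness.}
Let $\varphi=(W_{h_2}*\delta)/(\kappa_k^2\sqrt m)$, so that $\xi_t=\kappa_k^2\sqrt m\,\{\varphi(X_t)-\E\varphi(X_t)\}$. By the Cauchy--Schwarz inequality, $\|\varphi\|_{L_\infty}\le c_0^{-p/2}\|W\|$. Hence Lemma~\ref{lem:moment} gives
\[
\sigma_T:=\max_I|I|^{-1/2}\Big[\int\varphi\,dN_I\Big]_4=O(1).
\]
Fix $x>0$ and let $Z=\sqrt m\,\max_j|\int\varphi\,dN_j|/(|j|\vee xm)$. Lemma~\ref{lem:max}{\bf a} gives $\E Z\le C\sigma_T/\sqrt x$. If $C_Bc_0^r\le1/2$, then $\|\Ker_{h_2}*\delta\|\ge\kappa_k/2$ by Lemma~\ref{lem:bias}. So \eqref{approx} yields, uniformly over $|j|\ge xm$,
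\[
\frac{\widehat Q_k(\eta+j)-\widehat Q_k(\eta)}{\kappa_k^2|j|}\ge\frac14-2Z-o_p(1).
\]
Since $\widehat Q_k(\widetilde\eta_k)\le\widehat Q_k(\eta)$, Markov's inequality gives
\begin{equation}\label{tight}
\Prob\{|\widetilde\eta_k-\eta|\ge xm\}\le C\sigma_T/\sqrt x+o(1)\qquad\text{for every fixed }x>0 .
\end{equation}

\noindent{\bf Step 4: Non-vanishing regime.}
Here $m$ is bounded, so $\widetilde\eta_k-\eta=O_p(1)$ by \eqref{tight}. For fixed $j$ and $n$, \eqref{approx} and the portmanteau theorem give
\[
\limsup_{T\to\infty}\Prob\{\widetilde\eta_k-\eta=j\}\le\Prob\{P_k^\infty(j)\le P_k^\infty(i)\text{ for all }|i|\le n\}.
\]
As $n\to\infty$, the right side decreases to $\Prob\{\argmin P_k^\infty=j\}$. These probabilities sum to one over $j$, so by tightness every subsequential limit law equals that of $\argmin P_k^\infty$.

\medskip\noindent{\bf Step 5: Vanishing regime.}
The densities are bounded by Lemma~\ref{lem:bias}, so
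\[
\E\varphi(X_t)^2\le C\|\varphi\|^2\le C/(\kappa_k^2m)=C\kappa_k^{p/r}.
\]
The covariance of $\varphi(X_s)$ and $\varphi(X_t)$ is thus at most $C\kappa_k^{p/r}$ in modulus. For $s\ne t$ it is also at most $4\alpha_{|t-s|}\|\varphi\|_{L_\infty}^2$, by the standard covariance inequality \citep[see][(1.2)]{mpr}. Summing the geometric mean of the two bounds gives
\[
\Var\Big(\sum_{t\in I}\varphi(X_t)\Big)\le C\kappa_k^{p/(2r)}|I|\qquad\text{for every interval }I .
\]
The expression in \eqref{lrv} equals $T^{-1}\Var(\sum_{t=1}^T\varphi(X_t))$, so it tends to zero. H\"older's inequality $[\,\cdot\,]_4\le[\,\cdot\,]_2^{1/3}[\,\cdot\,]_8^{2/3}$ and Lemma~\ref{lem:moment} show that $\sigma_T\to0$ as well. By \eqref{tight}, $\widetilde\eta_k-\eta=o_p(m)$.
\end{proof}

\section{Probability bounds under $\alpha$-mixing}

We use Theorem~1 of \citet{mpr}, which does not require stationarity. Let $S$ be the sum of $n\ge4$ consecutive terms of a centered real sequence that is bounded by $M$ and satisfies \eqref{mix}. Then, with $c_1>0$ depending only on $c$,
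\begin{equation}\label{bernstein}
\Prob(|S|\ge x)\le2\exp\Big(-\frac{c_1x^2}{nM^2+Mx(\log n)(\log\log n)}\Big),\qquad x\ge0 .
\end{equation}

\begin{lemma}\label{lem:moment}
Assume \eqref{mix}. Let $|I|=n$, $q\ge2$ and $\psi=\sqrt{qn}+q\log^2n$. For bounded measurable $\varphi$ and for $G\in L_2$,
\[
\Big[\int\varphi\,dN_I\Big]_q\le C\psi\,\|\varphi\|_{L_\infty},
\qquad
\big[\,\|G*N_I\|\,\big]_q\le C\psi\,\|G\|,
\]
where $C$ depends only on $c$.
\end{lemma}

\begin{proof}
For the first bound we may take $\varphi$ real with $|\varphi|\le1$, and $n\ge4$. By \eqref{bernstein}, the tail of $|\int\varphi\,dN_I|$ is at most $2\exp(-c_2x^2/n)+2\exp(-c_2x/\log^2n)$, with $c_2>0$ depending only on $c$. Integrating against $qx^{q-1}dx$ gives the bound.

For the second, let $G\neq0$ have Fourier transform $\widehat G$, and let $\pi$ be the probability measure with density proportional to $|\widehat G|^2$. Put $Z(\omega)=\int \exp(-\mathrm i\,\omega^\top x)\,N_I(dx)$. By Plancherel's identity and Jensen's inequality,
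\[
\E\|G*N_I\|^q=\|G\|^q\,\E\Big(\int|Z|^2d\pi\Big)^{q/2}\le\|G\|^q\sup_\omega\E|Z(\omega)|^q .
\]
Now apply the first bound to $Z(\omega)$.
\end{proof}

\subsection{Maximal inequalities}

The next lemma is used only for Theorem~\ref{thm:limit}.

\begin{lemma}\label{lem:max}
Let $q>2$ and $J>0$, and let $M_J$ be as in \eqref{MJ}.

\noindent{\bf a.} Let $S_j$ be random elements of a normed space, indexed by an interval of integers containing $0$. If $S_0=0$ and $[\,\|S_j-S_i\|\,]_q\le\sigma\sqrt{|j-i|}$ for all $i,j$, then $[\,\max_j\|S_j\|/(|j|\vee J)\,]_q\le C_q\sigma/\sqrt J$.

\noindent{\bf b.} Under \eqref{mix}, $[M_J(G)]_q\le C_q\|G\|/\sqrt J$ for all $G\in L_2$.

\noindent{\bf c.} Under \eqref{mix} and Assumption~\ref{as:kernel}, $\E\sup_{h_2/2\le h\le2h_2}M_J(\Ker_h)\le Ch_2^{-p/2}/\sqrt J$.
\end{lemma}

\begin{proof}
{\bf a.} By symmetry consider $j\ge1$. For $j\le2^n$, the interval $(0,j]$ is a disjoint union of dyadic intervals, at most one of each length $2^l$. There are $2^{n-l}$ dyadic intervals of that length in $(0,2^n]$, so
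\[
\Big[\max_{1\le j\le2^n}\|S_j\|\Big]_q\le\sum_{l=0}^n2^{(n-l)/q}\sigma2^{l/2}\le C_q\sigma2^{n/2}.
\]
Multiply by $2^{1-n}$ and sum over $n\ge0$ with $2^n\ge J$.

{\bf b.} Apply {\bf a} to $S_j=G*N_j$, using Lemma~\ref{lem:moment} and $\psi\le C_q\sqrt n$.

{\bf c.} The functions in $\mathcal G=\{\Ker(\cdot/h):h_2/2\le h\le2h_2\}$ are supported in a ball of radius $Ch_2$ about the origin. Apply Assumption~\ref{as:kernel}{\bf b} to their reflections, with $Q$ uniform on this ball. For each $i\ge0$ we obtain a net in $\mathcal G$ with at most $C2^{i\nu}$ elements and $L_2$-radius $C2^{-i}h_2^{p/2}$. Let $G^{(i)}$ be a point of the $i$th net nearest to $G$, and let $G^{(-1)}=0$. Since $M_J$ is a seminorm with $M_J(G)\le2\|G\|$, we have $M_J(G)\le\sum_{i\ge0}M_J(G^{(i)}-G^{(i-1)})$. As $G$ ranges over $\mathcal G$, the $i$th difference takes at most $C2^{2i\nu}$ values, each of norm at most $C2^{-i}h_2^{p/2}$. By {\bf b} with $q>\max\{2,2\nu\}$,
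\[
\E\sup_{G\in\mathcal G}M_J(G)\le C\sum_{i\ge0}2^{2i\nu/q-i}\,h_2^{p/2}/\sqrt J\le Ch_2^{p/2}/\sqrt J .
\]
Finally, $\Ker_h=h^{-p}\Ker(\cdot/h)$ and $h^{-p}\le2^ph_2^{-p}$.
\end{proof}

\section{Deterministic lemmas}

\begin{lemma}\label{lem:bias}
Under Assumptions~\ref{as:model}{\bf a} and \ref{as:kernel}{\bf a}, the quantities $\|f_t\|_{L_\infty}$ and $\kappa_k$ are bounded by a constant. Moreover, there is a constant $C_B$ such that
\[
\big|\,\|\Ker_h*\delta_k\|-\kappa_k\,\big|\le C_Bh^r\qquad\text{for all }h>0 .
\]
\end{lemma}

\begin{proof}
Assumption~\ref{as:kernel}{\bf a} with $h=1$ gives $\|f_t\|^2\le\|f_t\|_{L_\infty}\le\|\Ker\|_{L_\infty}+\widetilde C$. The class $\mathcal H^r(L)$ is closed under reflection, so $\check\Ker$ also satisfies that assumption. Hence the function
\[
g=\check\Ker_h*\Ker_h*\delta_k-\delta_k=\check\Ker_h*(\Ker_h*\delta_k-\delta_k)+(\check\Ker_h*\delta_k-\delta_k)
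\]
is bounded by $Ch^r$. It follows that
\[
\big|\,\|\Ker_h*\delta_k\|^2-\kappa_k^2\,\big|=|\langle\delta_k,g\rangle|\le Ch^r\|\delta_k\|_{L_1}\le Ch^r|\mathcal X|^{1/2}\kappa_k .
\]
Divide by $\|\Ker_h*\delta_k\|+\kappa_k\ge\kappa_k$.
\end{proof}

\begin{lemma}[Three-point inequality]\label{lem:three}
Let $(Y_t)$ be any sequence in a real Hilbert space, and let $u<t_1<b<t_2<v$ and $n=v-u$. If $a=\|\widetilde Y_b^{(u,v]}\|$ is at least $\|\widetilde Y_{t_1}^{(u,v]}\|$ and $\|\widetilde Y_{t_2}^{(u,v]}\|$, then
\[
\|\bar Y_{(t_1,b]}-\bar Y_{(b,t_2]}\|\ge a\,(t_2-t_1)\,n^{-3/2}.
\]
\end{lemma}

\begin{proof}
We may assume $a>0$ and, after subtracting a constant, $\bar Y_{(u,v]}=0$. Then $S_t=\sum_{i=u+1}^tY_i$ equals $w_t\widetilde Y_t$. For $t\in\{t_1,t_2\}$,
\[
2\langle S_b,S_t-S_b\rangle\le\|S_t\|^2-\|S_b\|^2\le a^2(w_t^2-w_b^2)=\frac{a^2}n(t-b)(u+v-b-t).
\]
Dividing by $t-b$, which is negative for $t_1$ and positive for $t_2$, gives
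\[
2\langle S_b,\bar Y_{(t_1,b]}\rangle\ge\frac{a^2}n(u+v-b-t_1),
\qquad
2\langle S_b,\bar Y_{(b,t_2]}\rangle\le\frac{a^2}n(u+v-b-t_2).
\]
Subtracting, $2\langle S_b,\bar Y_{(t_1,b]}-\bar Y_{(b,t_2]}\rangle\ge a^2(t_2-t_1)/n$. Since $2\|S_b\|=2aw_b\le a\sqrt n$, the Cauchy--Schwarz inequality completes the proof.
\end{proof}

\end{document}
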